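# The Sharp Recovery Threshold of Full-Rank Tensor PCA with Two or Three Slices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recovery of the individual components of a noisy $m\times n\times n$ tensor of rank $n$, where the number of slices $m$ is fixed. For three slices, orthonormal factors, and components of strength $\lambda$ with uniformly distributed loadings, we prove that the best squared cosine similarity attainable by any estimator is asymptotically
$$\Big(1-\frac{3\,n\log n}{8\,\lambda^2}\Big)_+^{2/3}.$$
A polynomial-time matricization algorithm attains this limit. The same curve, with an explicit constant, holds for nonuniform loadings and for two slices with unequal strengths. The lower bound allows the estimator to know all loadings and to return polynomially many guesses. With four or more slices the logarithm disappears. There we give a second spectral algorithm, which requires no orthogonality, and compute its limiting cosine similarity.

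## 1 Introduction

A tensor can determine its rank-one components individually, even when they are equally strong. This underlies the use of tensors in source separation and latent variable models [1]. Without noise, two slices already suffice, by Jennrich's algorithm [10]. We ask exactly how much noise this property tolerates. The data are
$$X=\sum_{j=1}^n a_j\otimes b_j\otimes c_j+Z\ \in\mathbb R^{m\times n\times n},\tag{1}$$
where $b_j,c_j$ are unit vectors and $Z$ has independent standard Gaussian entries. We call the loading vector $a_j\in\mathbb R^m$ the *signature* of component $j$. Throughout, $m$ is fixed and $n\to\infty$.

Donoho and Feldman [6] found exact thresholds and cosine similarities for matricization algorithms on rank-one tensors with unequal axis lengths. They note an extension to several orthogonal components. Sharp thresholds are also known for multi-view models with boundedly many spikes [16]. Model (1) is beyond these methods, because its components produce no outliers. If the factors are orthonormal and all $\|a_j\|$ are equal, the singular vectors that unfolding offers as estimates of the $b_j$ are uniformly distributed, however strong the signal.

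For (1), the literature provides perturbation bounds. Jennrich's algorithm tolerates inverse-polynomial noise [4, 8]. Beltrán et al. [2] show that its reduction to two slices loses accuracy, and they bound the condition number in terms of the number of slices. For the related problem of joint diagonalization, He and Kressner [11] prove global guarantees with polynomial losses in $n$, and Cardoso [5] computes the error to first order in the noise. In model (1), the analogous first-order squared error for $b_1$ is
$$\frac12\sum_{l\ge2}\big(\|a_l-a_1\|^{-2}+\|a_l+a_1\|^{-2}\big).\tag{2}$$
Such results do not locate a phase transition or describe the error near one.

### 1.1 Contributions

We solve the problem exactly when the signatures are spread over a surface. This is the critical case, in which (2) diverges logarithmically. If $\kappa$ denotes the limit of (2), the optimal squared cosine similarity is
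$$q_*(\kappa)=\big(1-\tfrac32\kappa\big)_+^{2/3}.\tag{3}$$
Section 2 attains (3) in polynomial time, and Section 3 proves that no estimator exceeds it. Thus there is a sharp threshold and no gap between statistical and computational limits. The squared cosine vanishes at the threshold with exponent $2/3$, whereas in the spiked matrix model it vanishes linearly [3].

The intuition is as follows. Remove competing components in order of decreasing $\|a_l-a_1\|$. Each removal uses noisy data, so it adds noise to the remaining problem. After removing an amount $s$ of the sum (2), the effective noise variance satisfies $\nu'(s)=\frac32\nu(s)^2$ with $\nu(0)=1$. The surviving squared cosine is $\exp(-\int_0^\kappa\nu)$, which is (3). This picture is modeled on renormalization in two dimensions [15]. The proofs do not assume it.

Section 4 treats more slices and non-orthogonal factors. For $m\ge4$ our upper and lower thresholds differ by a constant factor. Our results are asymptotic, and the optimal algorithm has large constants; we do not claim it is practical.

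### 1.2 Assumptions and Notation

Let $B,C$ be the matrices with columns $b_j,c_j$. Write $X_1,\dots,X_m$ for the slices, $X(e)=\sum_ie_iX_i$, and
$$\widetilde X_i=\begin{pmatrix}0&X_i\\X_i^\top&0\end{pmatrix}.$$
We use $\|\cdot\|$ for Euclidean and operator norms, and $\times_s$ for contraction along axis $s$. An estimator *partially recovers* a vector if their cosine similarity stays bounded away from zero with probability tending to one.

The *critical model* is (1) under the following assumptions.

- $B$ and $C$ are orthogonal, and $a_j=\lambda v_j$ with $\lambda^2=\theta n\log n$ for a fixed $\theta>0$.
- Either $m=3$ and $\mathbb V=\mathbb S^2$, or $m=2$ and $\mathbb V=\mathbb R^2$.
- The $v_j$ are independent, with an even, continuous, compactly supported density $f$ with respect to area on $\mathbb V$.

Evenness costs nothing, as $(a_j,c_j)$ may be replaced by $(-a_j,-c_j)$. Statements about component 1 are conditional on $v_1=v\neq0$. We set
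$$\kappa=\kappa(v)=\frac{\pi f(v)}{\theta},\qquad R=(\log n)^{1/8},\qquad \operatorname{dist}(x,y)=\min_\pm\|x\pm y\|.$$
For the uniform law on $\mathbb S^2$, $\kappa=1/(4\theta)$.

### 1.3 Gaussian Matrix Pencils

Our algorithms use the smallest singular vectors of block matrices built from the slices. Two lemmas describe these vectors. They are proved by the resolvent method of Haagerup and Thorbjørnsen [9], with error bounds that remain useful at the scale of a single noise entry.

Fix $p$. For a matrix on $\mathbb R^p\otimes\mathbb R^n$, let $\langle\cdot\rangle$ be the unnormalized partial trace over $\mathbb R^n$. Identify a $p\times p$ matrix $Q$ with $Q\otimes I$. Given real $p\times p$ matrices $P_i,P_i'$, $i\le m$, and a deterministic real invertible matrix $\mathcal M$, define
$$\mathcal S(Q)=\sum_i\big(P_i^\top QP_i+P_i'^\top QP_i'\big),\qquad \mathcal R(Q)=\langle\mathcal M^{-\top}Q\mathcal M^{-1}\rangle,\qquad \mathcal T=\mathcal S\mathcal R,$$
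and $\Sigma(Q)=\sum_i(P_iQP_i'+P_i'QP_i)$. Consider
$$H=\mathcal M+\Sigma(\langle\mathcal M^{-1}\rangle)+\sum_i\big(P_i\otimes Z_i+P_i'\otimes Z_i^\top\big).\tag{4}$$
Call (4) *stable* if, for a constant $C_0$, the norms $\|P_i\|,\|P_i'\|,\|\mathcal M^{-1}\|_F$ are at most $C_0$ and $\mathcal T$ has spectral radius at most $1-1/C_0$. Put $\varepsilon=\|\mathcal M^{-1}\|$.

**Lemma 1.1.** *If (4) is stable, then $\mathbf P(s_{\min}(H)\le\eta)\le C\varepsilon\eta^3$ for all $\eta\ge1$, where $C=C(p,m,C_0)$. If also $\varepsilon\to0$, then for each fixed $Q$,*
$$\langle H^{-1}\rangle=\langle\mathcal M^{-1}\rangle+o_P(1),\qquad \langle H^{-\top}QH^{-1}\rangle=\mathcal R(1-\mathcal T)^{-1}Q+o_P(1).$$

Next, let $\mathcal M$ act only on the indices $2,\dots,n$. Replace the first term of (4) by $M_1\oplus\mathcal M$, where $M_1$ is $p\times p$ with a fixed kernel $\mathcal K$. Let $s_+\in(0,\infty]$ be the infimum of the nonzero singular values of $M_1$.

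**Lemma 1.2.** *Assume stability, $\varepsilon\to0$, and $s_+\to\infty$. Then $s_{\min}(H)=O_P(1)$, and there is a random $pn\times p$ matrix $\Psi$, whose block at index 1 is $I_p$, such that*
$$\Psi^\top Q\Psi=(1-\mathcal T)^{-1}Q+o_P(1).\tag{5}$$
*Let $E$ be any random matrix with $\|E\|=o_P(\min(\varepsilon^{-1/3},s_+))$. The last $\dim\mathcal K$ right singular vectors of $H+E$ span a subspace at angle $o_P(1)$ from $\Psi\mathcal K$.*

All proofs are in the appendix.

## 2 Multiscale Unfolding

We construct a single matricization that removes competing components at $K$ successive scales. Its building blocks are
$$N_1=\begin{pmatrix}0&0&0&1\\0&0&1&0\\0&1&0&-2\\1&0&-2&0\end{pmatrix},\qquad N_2=\begin{pmatrix}0&0&1&0\\0&1&0&-2\\1&0&-2&0\\0&-2&0&3\end{pmatrix}.$$
For symmetric $4\times4$ matrices $A$, let $\phi(A)=(A_{14}+2A_{12},\,A_{13})$. Let $\Phi_1,\Phi_2$ be the symmetric matrices with $\phi_i(A)=\operatorname{tr}(\Phi_iA)$. These choices cancel the one second-order noise term that is avoidable; see (13).

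Set $J_K=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ and define, downward in $t$,
$$\Gamma_i^{(t)}=N_i\otimes J_t,\qquad J_t=\begin{pmatrix}4\sum_{i=1}^2\Phi_i\otimes\Gamma_i^{(t+1)}&I\\-I&0\end{pmatrix}\quad(0\le t<K).$$
Write $\Gamma^{(t)}(d)=d_1\Gamma_1^{(t)}+d_2\Gamma_2^{(t)}$. This is an antisymmetric matrix of size $8\cdot32^{K-t}$. With $\mathsf e_r$ the standard basis of $\mathbb R^4$, define isometries
$$V_ty=\frac12\sum_{r=1}^4\mathsf e_r\otimes\binom{\mathsf e_r\otimes y}{0},\qquad U_t=V_0\cdots V_{t-1},\qquad U_0=I.$$
Direct multiplication gives, for symmetric $A$ and arbitrary $A'$,
$$V_t^\top(A\otimes J_t)V_t=\Gamma^{(t+1)}(\phi(A)),\qquad V_t^\top(A'\otimes I)V_t=\tfrac14\operatorname{tr}(A')I.\tag{6}$$
In particular, $U_t^\top\Gamma^{(0)}(d)U_t=\Gamma^{(t)}(d)$.

For $x\in\mathbb V$, let $e_1,e_2$ be an orthonormal tangent frame. On the plane it is constant. On the sphere we take it smooth away from one point, assumed different from $\pm v$. Let $r_t=\lambda n^{-t/(2K)}$. Let $\varsigma=0$ on the plane and $\varsigma=(\log n)^{-1/4}$ on the sphere. Define
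$$M_x(a)=\sum_{i=1}^2\langle a-\lambda x,e_i\rangle\Gamma_i^{(0)}+\sum_{t=1}^Kr_t(I-U_tU_t^\top)+\varsigma(\lambda-\langle a,x\rangle)I.$$
This is affine in $a\in\mathbb R^m$. Let $A_0$ be its constant term and $A_1,\dots,A_m$ its coefficients. The *multiscale unfolding* at $x$ is
$$H(x)=\Big(A_0+\sum_{i=1}^mA_i\bar g(x)A_i\Big)\otimes I_{2n}+\sum_{i=1}^mA_i\otimes\widetilde X_i,\qquad \bar g(x)=n\int M_x(\lambda u)^{-1}f(u)\,du.$$
It uses $\lambda$ and $f$, but not the signatures. It suffices to evaluate $\bar g(x)$ to accuracy $O(1)$.

---
**Algorithm 1** Multiscale unfolding

**Input:** $X$, a point $x\in\mathbb V$, depth $K$

1. Reshape the last right singular vector of $H(x)$ into a matrix with $2n$ columns.
2. Let $Y$ consist of its first $n$ columns.

**return** the first right singular vector $\hat b$ of $U_K^\top Y$

---

The last $n$ columns give an estimate of $c_1$ with the same guarantee.

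**Theorem 2.1.** *For each $\kappa_0<2/3$ there are constants $K_0,C$ with the following property. Consider the critical model with $\kappa\le\kappa_0$, and fix $K\ge K_0$. For any input $x$, possibly data-dependent, with $\operatorname{dist}(x,v)\le4R/\lambda$,*
$$\langle\hat b,b_1\rangle^2\ge q_*(\kappa)-C/K-o_P(1).$$

Let $\mathcal X$ be a maximal $1/\lambda$-separated subset of the support of $f$. It has $O(n\log n)$ points. Running Algorithm 1 at each point gives a list containing the estimate of Theorem 2.1. When all components are above threshold, the superfluous points can be discarded.

---
**Algorithm 2** Full decomposition

**Input:** $X$, depth $K$

1. Accept each $x\in\mathcal X$ with $s_{\min}(H(x))\le R^{1/4}$.
2. Select a maximal set of accepted points that is $3R/\lambda$-separated in $\operatorname{dist}$.

**return** the output of Algorithm 1 at each selected point

---

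**Theorem 2.2.** *Suppose $\kappa_0=\pi\max f/\theta<2/3$, and fix $K\ge K_0$. Algorithm 2 returns $n+o_P(n)$ vectors. All but $o_P(n)$ components $j$ can be matched to distinct outputs $\hat b_j$ satisfying $\langle\hat b_j,b_j\rangle^2\ge q_*(\kappa(v_j))-2C/K$.*

Algorithm 2 performs $O(n\log n)$ singular value decompositions of size $O_K(n)$. Letting $K$ grow sufficiently slowly removes the term $C/K$ and keeps the running time polynomial.

## 3 Limits of Recovery

In this section $B$ and $C$ are independent Haar orthogonal matrices. The bounds therefore also apply to worst-case orthogonal factors. The statistician sees $X$ and all signatures, and returns a list of unit vectors $\hat b^{(1)},\dots,\hat b^{(L)}$.

**Theorem 3.1.** *In the critical model, every list of size $L\le n^{O(1)}$ satisfies*
$$\limsup_{n\to\infty}\mathbf E\max_{s\le L}\langle\hat b^{(s)},b_1\rangle^2\le q_*(\kappa).$$

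**Corollary 3.1.1.** *In the critical model, the optimal limiting squared cosine similarity is $q_*(\kappa)$. Component 1 can be partially recovered if and only if $\theta>\frac{3\pi}2f(v)$. For uniform signatures on $\mathbb S^2$, the threshold is $\lambda^2=\frac38n\log n$.*

The corollary holds both for a single estimate with $v$ known and for a polynomial-size list with $v$ unknown.

The proof integrates by parts along rotations of pairs of components, in the spirit of Mermin and Wagner [14]. We apply this to the Hermite coefficients of the estimator that are indexed by paths. A nonzero overlap forces these coefficients to grow with path length, while Bessel's inequality bounds their total size.

A simpler form of the argument covers arbitrary signatures. Put $a_{-l}=-a_l$, and for $2\le|l|\le n$ let $w_l=\frac12\|a_l-a_1\|^{-2}$.

**Theorem 3.2.** *Let the signatures be deterministic and $m$ arbitrary. Suppose a set $J$ of signed indices satisfies $\sum_{l\in J}w_l\to\kappa$ and $\log^2(2L)\max_{l\in J}w_l\to0$. Then*
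$$\limsup_{n\to\infty}\mathbf E\max_{s\le L}\langle\hat b^{(s)},b_1\rangle^2\le(1-\kappa)_+.$$

If $a_2=\dots=a_n=0$, the bound is $(1-n/\|a_1\|^2)_+$. This is the squared cosine attained by PCA in the square spiked matrix model [3].

## 4 Four or More Slices

We now require only that $B$ and $C$ be invertible. Let $b_j^*,c_j^*$ be the dual bases. We estimate the direction of $c_1^*$, the filter that isolates component 1. For orthogonal factors, $c_1^*=c_1$.

Let $h=m-1$. On the exterior algebra of $\mathbb R^h$, let $\gamma_i$ be the sum of exterior multiplication by the $i$th basis vector and its transpose. These symmetric $2^h\times2^h$ matrices anticommute and square to $I$.

---
**Algorithm 3** Clifford unfolding and partial tracing

**Input:** $X$, a unit vector $x\in\mathbb R^m$

1. Form $\sum_{i\le h}\gamma_i\otimes X(e_i)$, where $e_1,\dots,e_h$ is an orthonormal basis of $x^\perp$.
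2. Let $\Pi$ be the projection onto its last $2^h$ right singular vectors.

**return** the first eigenvector $\hat c$ of the partial trace of $\Pi$ over $\mathbb R^{2^h}$

---

Matrices of this type define the Clifford pseudospectrum, which Loring [13] relates to approximate joint eigenvectors. The related Koszul–Young flattenings are used for noiseless decomposition in [12]. The stability condition below resembles the mean-field criterion for disordered Dirac fermions [7].

Let $d_l\in\mathbb R^h$ be the projection of $a_l$ onto $a_1^\perp$. Let $\bar b_l,\bar c_l$ be the projections of $b_l^*,c_l^*$ onto $(b_1^*)^\perp,(c_1^*)^\perp$. Define
$$F_i=\sum_{l\ge2}\frac{d_{l,i}}{\|d_l\|^2}\,\bar c_l\bar b_l^\top,\qquad i\le h.$$
Let $s_1,\dots,s_h$ be the eigenvalues of the Gram matrix $(\operatorname{tr}F_i^\top F_{i'})$. Put $s=\sum_is_i$ and $\beta=\|B^{-1}\|\|C^{-1}\|$.

**Theorem 4.1.** *Suppose $\beta/\min_{l\ge2}\|d_l\|\to0$ and $\limsup hs<1$. If $\operatorname{dist}(x,a_1/\|a_1\|)\le1/\max_i\|X_i\|$, then*
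$$\frac{\langle\hat c,c_1^*\rangle^2}{\|c_1^*\|^2}=\Bigg(2^{-h}\sum_{\sigma\in\{\pm1\}^h}\frac1{1-(\sum_i\sigma_i)(\sum_is_i\sigma_i)}\Bigg)^{-1}+o_P(1)\ \ge\ 1-hs-o_P(1).$$

**Corollary 4.1.1.** *Let $m\ge4$, and let the $a_j$ be independent and uniform on the sphere of radius $\sqrt{\theta n}$.*

- *If $\theta>\frac{(m-1)(m-2)}{m-3}\limsup\beta^2$, then running Algorithm 3 over a grid gives, in polynomial time, a list that partially recovers $c_1^*$.*
- *If $\theta\le\frac{m-2}{2(m-3)}$ and $B,C$ are Haar, no polynomial-size list does so.*

## References

[1] A. Anandkumar, R. Ge, D. Hsu, S. Kakade, and M. Telgarsky. Tensor decompositions for learning latent variable models. *J. Mach. Learn. Res.*, 2014.

[2] C. Beltrán, P. Breiding, and N. Vannieuwenhoven. Pencil-based algorithms for tensor rank decomposition are not stable. *SIAM J. Matrix Anal. Appl.*, 2019.

[3] F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.*, 2012.

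[4] A. Bhaskara, M. Charikar, A. Moitra, and A. Vijayaraghavan. Smoothed analysis of tensor decompositions. *STOC*, 2014.

[5] J.-F. Cardoso. Perturbation of joint diagonalizers. Technical report, Télécom Paris, 1994.

[6] D. L. Donoho and M. J. Feldman. Sharp recovery thresholds of tensor PCA spectral algorithms. *NeurIPS*, 2023.

[7] E. Fradkin. Critical behavior of disordered degenerate semiconductors, I and II. *Phys. Rev. B*, 1986.

[8] N. Goyal, S. Vempala, and Y. Xiao. Fourier PCA and robust tensor decomposition. *STOC*, 2014.

[9] U. Haagerup and S. Thorbjørnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Ann. of Math.*, 2005.

[10] R. Harshman. Foundations of the PARAFAC procedure. *UCLA Working Papers in Phonetics*, 1970.

[11] H. He and D. Kressner. Randomized joint diagonalization of symmetric matrices. arXiv:2212.07248.

[12] P. Kothari, A. Moitra, and A. Wein. Overcomplete tensor decomposition via Koszul–Young flattenings. arXiv:2411.14344.

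[13] T. Loring. K-theory and pseudospectra for topological insulators. *Ann. Physics*, 2015.

[14] N. D. Mermin and H. Wagner. Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models. *Phys. Rev. Lett.*, 1966.

[15] A. M. Polyakov. Interaction of Goldstone particles in two dimensions. *Phys. Lett. B*, 1975.

[16] X. Yang, S. Sen, and Y. M. Lu. Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.

## Appendix

We use Gaussian integration by parts, the Gaussian Poincaré and concentration inequalities, and Bernstein's inequality. Maps of the form $Q\mapsto\sum_\alpha W_\alpha^\top QW_\alpha$ are called completely positive. Such a map attains its operator norm at $Q=I$. Its spectral radius is therefore determined by its iterates at $I$.

*Proof of Lemma 1.1.* We first reduce to symmetric $H$. The dilation $\begin{pmatrix}0&H\\H^\top&0\end{pmatrix}$ again has the form (4), with $\mathcal M$ dilated and with coefficients $\begin{pmatrix}0&P_i\\P_i'^\top&0\end{pmatrix}$ and their transposes. On the two diagonal blocks, its map $\mathcal T$ acts as the original $\mathcal S\mathcal R$ and as the adjoint of $\mathcal R\mathcal S$. So the spectral radius is unchanged, and the conclusions for the dilation contain those for $H$.

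Assume then that $\mathcal M$ is symmetric and $P_i'=P_i^\top$, so that $\Sigma=\mathcal S$. By compactness in fixed dimension, $(1-t\mathcal T)^{-1}$ is uniformly bounded for $t\in[0,1]$. We may assume $\varepsilon\eta$ is below a small constant, as otherwise the probability bound is trivial.

Let $\mathcal Z$ be the noise term of (4), and let $Q$ be complex Hermitian with $I\preceq Q\preceq3I$. Define
$$G=\big(\mathcal M+t\mathcal S\langle\mathcal M^{-1}\rangle+\sqrt t\,\mathcal Z-\mathrm i\eta Q\big)^{-1},\quad g=\mathbf E\langle G\rangle-\langle\mathcal M^{-1}\rangle,\quad \omega=\mathrm i\eta Q+t\mathcal S(g).$$
Integration by parts gives
$$(\mathcal M-\omega)\mathbf EG=I+t\mathcal E,\qquad \mathcal E=\mathbf E\big[\mathcal S(\langle G\rangle-\mathbf E\langle G\rangle)G+\mathcal U G\big].\tag{7}$$
Here $\mathcal U=\sum_i(P_iG^{\mathsf t}P_i+P_i^\top G^{\mathsf t}P_i^\top)$, where $\mathsf t$ transposes only the factor $\mathbb R^n$. Thus $\|\mathcal U\|_F\le C\|G\|_F$.

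Suppose provisionally that $\|g\|\le C_1\eta$. Since $\operatorname{Im}\operatorname{tr}g=\eta\,\mathbf E\operatorname{tr}(G^*QG)$, we have $\mathbf E\|G\|_F^2\le pC_1$. Also $\|G\|\le1$, and $D=(\mathcal M-\omega)^{-1}$ satisfies $\|D\|\le2\varepsilon$. For deterministic $A$, the Poincaré inequality gives
$$\operatorname{Var}\operatorname{tr}(AG)\le C\,\mathbf E\|GAG\|_F^2\le C\|A\|^2\,\mathbf E\|G\|_4^4,\tag{8}$$
where $\|G\|_4^4=\operatorname{tr}(G^*G)^2\le\|G\|_F^2$.

The first term of $\mathcal E$ contributes to each entry of $\langle D\mathcal E\rangle$ a bounded number of covariances between $\operatorname{tr}(AG)$ and $\operatorname{tr}(A'G)$, with $\|A\|\le C$ and $\|A'\|\le C\varepsilon$. The second contributes at most $C\varepsilon\mathbf E\|G\|_F^2$. Hence $\langle D\mathcal E\rangle=O(\varepsilon)$. Moreover,
$$\langle D\rangle-\langle\mathcal M^{-1}\rangle=\mathcal R(\omega)+\langle\mathcal M^{-1}\omega D\omega\mathcal M^{-1}\rangle=\mathcal R(\omega)+O(\varepsilon\eta^2).$$
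So (7) gives $g=\mathcal R(\omega)+O(\varepsilon\eta^2)$. Solving for $g$,
$$g=\mathrm i\eta\,\mathcal R(1-t\mathcal T)^{-1}Q+O(\varepsilon\eta^2).\tag{9}$$
Take $C_1\geq2+\sup_t\|\mathcal R(1-t\mathcal T)^{-1}Q\|$. For small $\varepsilon\eta$, (9) improves the provisional bound to $\|g\|\le(C_1-1)\eta$. At $t=0$, (9) holds without that bound. By continuity, it holds for all $t\in[0,1]$.

Now set $t=1$, and let $x$ range over the eigenvalues of $H$. For $Q=I$, (9) says that $\mathbf E\sum_x(x^2+\eta^2)^{-1}$ is within $O(\varepsilon\eta)$ of a bounded number independent of $\eta$. Subtracting this statement at $2\eta$,
$$\mathbf E\sum_x\frac{3\eta^2}{(x^2+\eta^2)(x^2+4\eta^2)}=O(\varepsilon\eta).$$
Each eigenvalue in $[-\eta,\eta]$ contributes at least $3/(10\eta^2)$. This proves the probability bound.

At $\eta=1$, the same display gives $\mathbf E\|G\|_4^4=O(\varepsilon)$ for $Q=I$. The resolvent identity extends this to all our $Q$. By (8), $\langle G\rangle-\mathbf E\langle G\rangle=o_P(1)$. Also $\|G\|=o_P(1)$ and $\|H^{-1}\|_F=O_P(1)$. Therefore the last term of
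$$G=H^{-1}+\mathrm iH^{-1}QH^{-1}-H^{-1}QGQH^{-1}$$
has trace norm $o_P(1)$. The Hermitian and anti-Hermitian parts of (9) now give the two limits. Linearity extends the second to all $Q$. ∎

*Proof of Lemma 1.2.* Separate index 1:
$$H=\begin{pmatrix}M_1+\Sigma(\langle\mathcal M^{-1}\rangle)+O_P(1)&W'\\W&H'\end{pmatrix},\qquad \Psi=\binom{I}{-H'^{-1}W}.$$
Here $W=\sum_i(P_i\otimes\zeta_i+P_i'\otimes\zeta_i')$ and $W'=\sum_i(P_i\otimes\zeta_i'^\top+P_i'\otimes\zeta_i^\top)$. The vectors $\zeta_i,\zeta_i'$ are independent standard Gaussians, independent of $H'$.

For a matrix $A$ determined by $H'$, the forms $W^\top AW$ and $W'AW$ have conditional means $\mathcal S\langle A\rangle$ and $\Sigma(\langle A\rangle)$. Their conditional variances are $O(\|A\|_F^2)$. By Lemma 1.1, $\|H'^{-1}\|=O_P(\varepsilon^{1/3})$ and $\|H'^{-1}\|_F=O_P(1)$.

Taking $A=H'^{-\top}QH'^{-1}$ proves (5). Taking $A=H'^{-1}$ gives $H\Psi=\binom F0$ with $F=M_1+O_P(1)$. Since $\Psi^\top\Psi\succeq I$, the restriction of $H$ to $\Psi\mathcal K$ has norm $O_P(1)$.

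By the min-max principle, every unit vector $y=(y_1,y')$ in the stated singular subspace satisfies $\|Hy\|\le2\|E\|+O_P(1)$. Block elimination gives
$$\|y-\Psi y_1\|\le\|H'^{-1}\|\|Hy\|=o_P(1),\qquad Fy_1=(I,\,-W'H'^{-1})Hy.$$
As $\|W'H'^{-1}\|=O_P(1)$, we obtain $\|M_1y_1\|=o_P(s_+)$. Thus $y$ is within $o_P(1)$ of $\Psi\mathcal K$, uniformly in $y$. The two subspaces have equal dimension, which completes the proof. ∎

*Proof of Theorem 2.1.* We use the commutative algebra $\mathbb R[T]/((1+T^2)^2)$, and identify $d\in\mathbb R^2$ with $d_1+d_2T$. Every nonzero $d$ is invertible in this algebra.

For $z=z_0+z_1T+z_2T^2+z_3T^3$, let $L[z]$ be the matrix of multiplication by $z$. Let $N[z]$ be the symmetric matrix whose $(r,s)$ entry is the coefficient of $T^3$ in $T^{r+s-2}z$. Then $N[1]=N_1$, $N[T]=N_2$, and
$$N[z]=N_1L[z],\qquad \phi(N[z])=(z_0,\,z_1-2z_3),\qquad \tfrac14\operatorname{tr}L[z]=\operatorname{Re}z(\mathrm i).$$
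We abbreviate $\phi(N[z])$ to $\phi(z)$. Since $N_1$ and $J_t$ are invertible, so is $\Gamma^{(t)}(d)$ for $d\neq0$.

*Step 1: the inverse of $M_x$.* Consider the matrices
$$M=\Gamma^{(0)}(u)+\mu I+\sum_{t=1}^K\mu_t(I-U_tU_t^\top),\qquad \|u\|=1,\quad\mu,\mu_t\ge0.$$
We claim their inverses are uniformly bounded. Otherwise there are unit vectors $y$ with $My\to0$. Pass to a subsequence along which $y$ and $u$ converge and each $\mu_t$ converges in $[0,\infty]$. Let $t$ be the largest index with $\lim\mu_t>0$, or $t=0$ if there is none.

By antisymmetry of $\Gamma^{(0)}$, the relation $y^\top My\to0$ forces $\mu\to0$ and $y\to U_ty'$ for a unit vector $y'$. The matrix $U_t^\top$ annihilates $I-U_sU_s^\top$ for $s\le t$. So $U_t^\top My\to\Gamma^{(t)}(u)y'\ne0$, a contradiction.

Suppose now that $\mu_s\to\infty$ for $s\le t$, while $\mu$ and the other $\mu_s$ tend to zero. Applying the same argument to the bounded solution of $My=z$ gives, uniformly in $u$,
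$$M^{-1}=U_t\Gamma^{(t)}(u)^{-1}U_t^\top+o(1).\tag{10}$$
Rescaling the uniform bound, we get for $x,u\in\mathbb V$
$$\|M_x(\lambda u)^{-1}\|\le\frac C{\lambda\|u-x\|}+\frac{(\log n)^{1/4}}\lambda.\tag{11}$$
The second term covers the hemisphere opposite $x$, where the symmetric part of $M_x$ is at least $\varsigma\lambda I$.

*Step 2: sums over signatures.* Fix a deterministic $x$. Let $\sum'$ run over both signs and over the random $v_l$ with $\operatorname{dist}(v_l,x)\ge R/\lambda$. Put
$$\hat g=\tfrac12\sum\nolimits'M_x(\pm a_l)^{-1},\qquad \widehat{\mathcal R}(Q)=\tfrac12\sum\nolimits'M_x(\pm a_l)^{-\top}QM_x(\pm a_l)^{-1}.$$
By (11), each inverse has norm $O(1/R)$, and the expected sum of their squared norms is $O(1)$. Also $\mathbf E\hat g=\bar g(x)+o(1)$. Bernstein's inequality gives, for $1\le y\le R$,
$$\mathbf P(\|\hat g-\bar g(x)\|>y)\le Ce^{-cy^2},\qquad \mathbf P\big(\|\widehat{\mathcal R}-\mathbf E\widehat{\mathcal R}\|>R^{-1/2}\big)\le Ce^{-cR}.\tag{12}$$

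Compute $\mathbf E\widehat{\mathcal R}$ in polar coordinates, with $r=\lambda\|u-x\|$. By (11), the opposite hemisphere contributes $o(1)$. So do the radii within a factor $\log n$ of one of $r_0,\dots,r_K$, which include the interval $[R,r_K]$. On the remaining range between $r_{t+1}$ and $r_t$, we have $f(u)=f(x)+o(1)$ and (10) applies. This range has weight
$$\frac{2\pi nf(x)}{\lambda^2}\log\frac{r_t}{r_{t+1}}+o(1)=\delta+o(1),\qquad \delta=\frac{\kappa(x)}K.$$
Let $u$ now be uniform on the unit circle, and define
$$\mathcal G_t(Q)=\delta\,\mathbf E\,\Gamma^{(t)}(u)^{-\top}Q\,\Gamma^{(t)}(u)^{-1},\qquad \iota_t(Q)=V_tQV_t^\top,\qquad \pi_t(Q)=V_t^\top QV_t.$$
Set $\mathcal R_K=0$ and $\mathcal R_t=\mathcal G_t+\iota_t\mathcal R_{t+1}\pi_t$. We have shown that $\mathbf E\widehat{\mathcal R}=\mathcal R_0+o(1)$, uniformly in $x$.

For a $2\times2$ covariance $\Lambda$, let $\mathcal S_{t,\Lambda}(Q)=\mathbf E\,\Gamma^{(t)}(w)^\top Q\,\Gamma^{(t)}(w)$ with $w\sim\mathcal N(0,\Lambda)$. Then $\sum_{i\geq1}A_i^\top QA_i=\mathcal S_{0,I}(Q)+\varsigma^2Q$. Hence the map $\widehat{\mathcal T}(Q)=\sum_{i\ge1}A_i^\top\widehat{\mathcal R}(Q)A_i$ converges to $\mathcal S_{0,I}\mathcal R_0$.

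*Step 3: the recursion over scales.* Let $w_0,w_1,\ldots\sim\mathcal N(0,\Lambda)$ and uniform unit vectors $u_1,u_2,\dots$ be independent. In the algebra, put $z^{(k)}=\prod_{j=1}^kw_j/u_j$. Then
$$(\mathcal S_{t,\Lambda}\mathcal G_t)^k(Q)=\delta^k\,\mathbf E\,W^\top QW,\qquad W=L[z^{(k)}]\otimes I.$$
The map $(\mathcal S_{t,\Lambda}\mathcal G_t)^k\mathcal S_{t,\Lambda}$ has the same form with $W=N[w_0z^{(k)}]\otimes J_t$.

Let $\nu=\|\Lambda\|$. The series $\mathcal A=\sum_{k\ge0}(\mathcal S_{t,\Lambda}\mathcal G_t)^k$ converges if $\delta\nu$ is below an absolute constant. By (6),
$$\pi_t\mathcal A\iota_t=\chi(\Lambda)\,\mathrm{id},\qquad \pi_t\mathcal A\mathcal S_{t,\Lambda}\iota_t=\mathcal S_{t+1,\Lambda'},$$
where
$$\chi(\Lambda)=\sum_k\delta^k\,\mathbf E\big(\operatorname{Re}z^{(k)}(\mathrm i)\big)^2,\qquad \Lambda'=\sum_k\delta^k\,\mathbf E\,\phi(w_0z^{(k)})\phi(w_0z^{(k)})^\top.$$
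By multilinearity in the $w_j$, both quantities increase when $\Lambda$ is replaced by $\nu I$.

We compute the terms with $k=1$ for $\Lambda=\nu I$. Write $u_1=u=\alpha+\alpha'T$ and $u^\perp=-\alpha'+\alpha T$. Then $u^2+(u^\perp)^2=1+T^2$ and $(1+T^2)/u=(1+T^2)(\alpha-\alpha'T)$. Therefore
$$\phi\big((u^\perp)^2/u\big)=(\alpha,\alpha')-\phi(u)=0.\tag{13}$$
Writing $w_j=x_ju+y_ju^\perp$, we obtain
$$\phi(w_0w_1/u)=x_0x_1\,u+(x_0y_1+y_0x_1)\,u^\perp,\qquad \operatorname{Re}\,(w_1/u)(\mathrm i)=x_1.$$
The first vector has covariance $\nu^2\mathbf E(uu^\top+2u^\perp u^{\perp\top})=\frac32\nu^2I$. Bounding the terms with $k\ge2$ geometrically,
$$\|\Lambda'\|\le\nu+\tfrac32\delta\nu^2+C\delta^2\nu^3,\qquad \chi(\Lambda)\le1+\delta\nu+C\delta^2\nu^2,$$
with $C$ absolute.

Set $\Lambda_0=I$ and $\Lambda_{t+1}=\Lambda_t'$. The first inequality is Euler's scheme for $\nu'=\frac32\nu^2$, with local error $O(\delta^2)$. Since $K\delta\le\kappa_0<2/3$, for large $K$ all the series converge and $\|\Lambda_t\|\le(1-\frac32t\delta)^{-1}+O(1/K)$. Consequently,
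$$\xi:=\prod_{t<K}\chi(\Lambda_t)\le\exp\Big(\int_0^\kappa\frac{ds}{1-\frac32s}\Big)+O(1/K)=\frac1{q_*(\kappa)}+O(1/K).\tag{14}$$

Let $\Xi_t=\sum_{k\ge0}(\mathcal S_{t,\Lambda_t}\mathcal R_t)^k$, so that $\Xi_K=\mathrm{id}$. Expand $\mathcal R_t$ and group consecutive occurrences of $\mathcal G_t$. Rearrangement is permitted because every term is completely positive. This gives
$$\Xi_t=\mathcal A+\mathcal A\,\mathcal S_{t,\Lambda_t}\,\iota_t\,\mathcal R_{t+1}\,\Xi_{t+1}\,\pi_t\,\mathcal A.$$
By downward induction, each $\Xi_t$ converges and $\pi_t\Xi_t\iota_t=\chi(\Lambda_t)\Xi_{t+1}$. Thus $\mathcal S_{0,I}\mathcal R_0$ has spectral radius below one. By continuity, this is uniform for $\kappa\le\kappa_0$. Moreover,
$$U_K^\top\,\Xi_0(U_KQU_K^\top)\,U_K=\xi Q.\tag{15}$$

*Step 4: the estimator.* By orthogonal invariance, take $B=C=I$. Changing the signs of $a_1,c_1$ if necessary, it suffices to treat $x$ near $v$. The signal part of $H(v)$, without its $\bar g$ term, has blocks
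$$\sum_\pm M_v(\pm a_l)\otimes e_\pm e_\pm^\top,\qquad e_\pm=(1,\pm1)^\top/\sqrt2.$$
With $E_{rs}$ the $2\times2$ matrix units, its noise coefficients are $P_i=A_i\otimes E_{12}$ and $P_i'=A_i\otimes E_{21}$.

With probability tending to one, the sums in Step 2 omit no $l\ge2$. In that case,
$$\Sigma(\langle\mathcal M^{-1}\rangle)=\sum_iA_i\hat gA_i\otimes I_2,\qquad \mathcal T(Q\otimes I_2)=\widehat{\mathcal T}(Q)\otimes I_2.$$
Steps 2 and 3 give stability. Since $\min_{l\geq2}\operatorname{dist}(v_l,v)$ is at least of order $n^{-1/2}$ in probability, (11) gives $\varepsilon=O_P((\log n)^{-1/2})$. The block at index 1 has kernel $\mathcal K=\operatorname{range}(U_K)\otimes e_+$, and $s_+\ge r_K=\sqrt{\theta\log n}$ for large $n$.

We also have $\|\bar g(x)-\bar g(v)\|\le C(1+\lambda\|x-v\|)$. To see this, use the resolvent identity and (11) where $\|u-v\|\ge n^{-1/2}$, and use (11) alone elsewhere. Since $\|X_i\|=O_P(\lambda)$, (12) shows that $H(x)$ differs from the matrix of Lemma 1.2 by
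$$\|E\|=O_P(1+\lambda\|x-v\|)=O_P(R)=o_P\big((\log n)^{1/6}\big).\tag{16}$$
We may therefore apply Lemma 1.2 conditionally on the signatures.

Let $\Psi_by$ be $\sqrt2$ times the part of $\Psi(y\otimes e_+)$ in the first coordinate of $\mathbb R^2$. The map $\mathcal T$ commutes with exchanging the two coordinates, and this exchange fixes $e_+$. Hence (5) gives $\Psi_b^\top Q\Psi_b=\Xi_0(Q)+o_P(1)$.

Write $(U_K^\top\otimes I)\Psi_bU_K$ as an $8\times8$ array of vectors $\psi_{rs}\in\mathbb R^n$. By (15),
$$\langle\psi_{rs},\psi_{r's'}\rangle=\xi\,\mathbf 1(r=s)\mathbf 1(r'=s')+o_P(1).$$
So the array is $I_8\otimes\psi+o_P(1)$, where $\psi=\psi_{11}$ has first coordinate 1 and squared norm $\xi+o_P(1)$. It follows that $U_K^\top Y=z\psi^\top+o_P(1)$ for some $z\in\mathbb R^8$ with norm bounded away from zero. Thus $\langle\hat b,b_1\rangle^2=1/\xi+o_P(1)$, and (14) completes the proof. ∎

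*Proof of Theorem 2.2.* Fix $j$. By Lemma 1.2 and (16), the grid point nearest $v_j$ has $s_{\min}(H(x))=O_P(1)$. It is therefore accepted with probability tending to one. Some selected point then lies within $4R/\lambda$ of $v_j$, and Theorem 2.1 applies there. The probability that another $v_l$ lies within $8R/\lambda$ of $v_j$ is $O(nR^2/\lambda^2)=o(1)$. Averaging over $v_j$ and using Markov's inequality gives the matching.

At most one selected point lies within $R/\lambda$ of each $v_j$. It remains to count accepted points $x$ at distance at least $R/\lambda$ from every $v_j$. For such $x$, the sums in Step 2 omit nothing. By (12), outside an event of probability $Ce^{-c\sqrt R}$, the matrix $H(x)$ is within $CR^{1/4}$ of a stable matrix (4) with $\varepsilon\le C/R$.

By Lemma 1.1, the smallest singular value of that matrix has median at least $cR^{1/3}$. It is $O(1)$-Lipschitz in $Z$. Gaussian concentration thus bounds the conditional probability of acceptance by $Ce^{-cR^{2/3}}$. The expected number of these accepted points is $O(n\log n\;e^{-c\sqrt R})=o(n)$. ∎

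*Proof of Theorems 3.1 and 3.2.* Condition on the signatures. For a parameter $\tau>0$, define
$$\Theta=\sum_{s\le L}\mu_s\hat b^{(s)}\hat b^{(s)\top},\qquad \mu_s\propto\exp\big(\tau\langle\hat b^{(s)},b_1\rangle^2\big),\qquad \sum_s\mu_s=1.$$
Let $q_l=\mathbf E\,b_l^\top\Theta b_l$, so that $\sum_{l=1}^nq_l=1$. The entropy of $\mu$ is at most $\log L$, so
$$\mathbf E\max_s\langle\hat b^{(s)},b_1\rangle^2\le q_1+(\log L)/\tau.$$
We will choose $\tau\gg\log(2L)$, and it then suffices to bound $q_1$.

*Path coefficients.* Extend to signed indices by $a_{-l}=-a_l$, $b_{-l}=b_l$, and $c_{-l}=-c_l$. For $|j|\neq|l|$, define
$$S_{jl}=2^{-1/2}\big(b_j^\top X_ic_l+b_l^\top X_ic_j\big)_{i\le m}.$$
These are standard Gaussian vectors. They are independent apart from the relations $S_{jl}=S_{lj}=-S_{-j,-l}$.

A *path* is a sequence $\pi=(l_0,\dots,l_k)$ of signed indices with distinct absolute values. Put
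$$S_\pi=S_{l_0l_1}\otimes\dots\otimes S_{l_{k-1}l_k},\qquad \alpha(\pi)=\mathbf E\big[(b_{l_0}^\top\Theta b_{l_k})S_\pi\big].$$
For fixed $l_0$, the entries of all the $S_\pi$ are orthonormal random variables. Apply Bessel's inequality for each value of $|l_k|$ and sum:
$$\sum_{\pi:\,l_0=l}\|\alpha(\pi)\|^2\le\mathbf E\|\Theta b_l\|^2\le q_l.\tag{17}$$
The path $(1)$ has coefficient $q_1$.

*Integration by parts.* Let $\pi$ start at 1, and let $(j,l)$ be its $s$th edge. Let $\mathcal D$ denote differentiation, at fixed $X$, along the rotation with
$$\mathcal Db_j=b_l,\quad \mathcal Db_l=-b_j,\quad \mathcal Dc_j=c_l,\quad \mathcal Dc_l=-c_j.$$
Up to terms free of $B,C$, the log-likelihood is $\sum_{r=1}^n b_r^\top X(a_r)c_r$. Its derivative is $\sqrt2\langle a_j-a_l,S_{jl}\rangle$. Invariance of Haar measure gives
$$\mathbf E\,\mathcal DF=\sqrt2\,\mathbf E\big[F\langle a_l-a_j,S_{jl}\rangle\big].$$
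Take $F$ to be the integrand of $\alpha(\pi)$ without its factor $S_{jl}$. Outside $\Theta$, each of $j,l$ occurs once in $F$. The matrix $\Theta$ depends on $B,C$ only through $b_1$. Writing $\pi\setminus j$ for the path with $j$ deleted, we obtain
$$\sqrt2\,\alpha(\pi)\times_s(a_l-a_j)=\alpha(\pi\setminus j)-\alpha(\pi\setminus l)\qquad(j\neq1).\tag{18}$$
For $j=1$, the term $\alpha(\pi\setminus j)$ is replaced by
$$\tilde\alpha(\pi)=\mathbf E\big[\langle\Theta b_l+(\mathcal D\Theta)b_1,\,b_{l_k}\rangle S_{\pi\setminus1}\big].$$
Differentiating the weights $\mu_s$ and using Cauchy–Schwarz gives $\|\mathcal D\Theta\|\le2\tau(b_l^\top\Theta b_l)^{1/2}$. Another use of Bessel's inequality yields
$$\sum_{\pi:\,l_0=1,\ l_1=l}\|\tilde\alpha(\pi)\|^2\le(1+2\tau)^2q_l.\tag{19}$$

*Theorem 3.2.* Choose $\tau\gg\log(2L)$ with $\tau^2\max_Jw_l\to0$. Let $\mathsf E_k$ be the sum of $\|\alpha(\pi)\|^2$ over paths with $k$ edges starting at 1. Given such a path $\pi$ and $l\in J$ with $|l|$ unused, insert $l$ directly after 1 to form $\pi'$. By (18),
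$$\|\alpha(\pi')\|\ge\sqrt{w_l}\,\|\alpha(\pi)-\tilde\alpha(\pi')\|.$$
For fixed $k$, the admissible $l$ have total weight $\kappa-o(1)$. The triangle inequality in $\ell^2$ and (19) give $\sqrt{\mathsf E_{k+1}}\ge\sqrt{\kappa\mathsf E_k}-o(1)$. Since $\mathsf E_0=q_1^2$, (17) gives
$$q_1\ge q_1^2\sum_{k\le K}\kappa^k-o(1)$$
for every fixed $K$. Hence $\limsup q_1\le(1-\kappa)_+$.

*Theorem 3.1.* Fix $K$, and let $\delta=\kappa/K$ and $\tau=(\log n)^{3/2}$. Write $d_l=a_l-a_1$ and $\hat d_l=d_l/\|d_l\|$. Define shells of increasing radius,
$$J_t=\big\{l:\ r_{K-t+1}\log^2n\le\|d_l\|\le r_{K-t}/\log^2n\big\},\qquad 1\le t\le K.$$
Since $v\neq0$, for large $n$ the shells do not contain both $l$ and $-l$. Let $\Pi_v$ be the projection onto the tangent plane at $v$. In probability,
$$\sum_{l\in J_t}w_l\hat d_l\hat d_l^\top\to\frac\delta2\Pi_v,\qquad \Big(\tau^2+\sum_{s<t}|J_s|\Big)\max_{l\in J_t}w_l\to0.\tag{20}$$
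For the first limit, compute the mean in polar coordinates as in Step 2, and note that each summand is $O(\log^{-5}n)$. For the second, use also $\mathbf E\sum_{s<t}|J_s|\le Cnr_{K-t+1}^2/\lambda^2$. By passing to subsequences, we may treat the signatures as deterministic and satisfying (20).

Let $\mathcal P_k^t$ be the set of paths with $k$ edges that start at 1 and whose other vertices lie in distinct shells among $J_1,\dots,J_t$. Put $\mathsf E_k^t=\sum_{\pi\in\mathcal P_k^t}\|\alpha(\pi)\|^2\le1$. Each $\pi'\in\mathcal P_k^t\setminus\mathcal P_k^{t-1}$ arises uniquely by inserting some $l\in J_t$ into some $\pi\in\mathcal P_{k-1}^{t-1}$, at a position $s\in\{1,\dots,k\}$.

Let edge $e$ of $\pi'$ join $l$ to $j$. Identity (18) has the same form in either orientation. Dividing it by $\sqrt2\|d_l\|$ gives
$$\alpha(\pi')\times_e\hat d_l=-\sqrt{w_l}\,\alpha(\pi)+\sqrt{w_l}\,\alpha(\pi'\setminus j)+\alpha(\pi')\times_e\frac{d_j}{\|d_l\|},\tag{21}$$
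with $\tilde\alpha(\pi')$ in the middle term if $j=1$.

The last two terms have squared norms summing to $o(1)$ over all $\pi'$:

- For the last term, use $\|d_j\|/\|d_l\|\le\log^{-4}n$ and (17).
- For the middle term with $j=1$, use (19) and (20).
- For the middle term with $j\ne1$, each path $\pi'\setminus j$ arises at most $2\sum_{s<t}|J_s|$ times. Use (17) and (20).

If $s=k$, then $l$ is the endpoint, and $\|\alpha(\pi')\|\ge\|\alpha(\pi')\times_k\hat d_l\|$. By (20) and (21), these paths contribute at least $\delta\mathsf E_{k-1}^{t-1}-o(1)$.

If $s<k$, then $l$ meets two edges. The projections onto $\hat d_l$ in these two axes commute, so
$$\|\alpha(\pi')\|^2\ge\|\alpha(\pi')\times_s\hat d_l\|^2+\|\alpha(\pi')\times_{s+1}\hat d_l\|^2-\|(\alpha(\pi')\times_{s+1}\hat d_l)\times_s\hat d_l\|^2.$$
By (21), the contribution of position $s$ is at least
$$\sum_{\pi}\sum_{l\in J_t}w_l\big(2\|\alpha(\pi)\|^2-\|\alpha(\pi)\times_s\hat d_l\|^2\big)-o(1)\ \ge\ \tfrac32\delta\,\mathsf E_{k-1}^{t-1}-o(1),$$
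where we used $\frac\delta2\Pi_v\preceq\frac\delta2I$. Summing over positions,
$$\mathsf E_k^t\ge\mathsf E_k^{t-1}+\delta\big(1+\tfrac32(k-1)\big)\mathsf E_{k-1}^{t-1}-o(1),\qquad \mathsf E_0^t=q_1^2.$$
Induction and (17) give
$$q_1\ge q_1^2\sum_{k=0}^K\binom Kk\Big(\frac\kappa K\Big)^k\prod_{i=0}^{k-1}\big(1+\tfrac32i\big)-o(1).$$
Let $n\to\infty$ and then $K\to\infty$. The sum increases to
$$\sum_{k\ge0}\frac{\kappa^k}{k!}\prod_{i=0}^{k-1}\big(1+\tfrac32i\big).$$
This binomial series equals $(1-\frac32\kappa)^{-2/3}$ for $\kappa<2/3$ and diverges otherwise. Hence $\limsup q_1\le q_*(\kappa)$. Together with Theorem 2.1, this also proves Corollary 3.1.1. ∎

*Proof of Theorem 4.1.* An orthogonal change of basis of $\mathbb R^h$ conjugates the $\gamma_i$ by an orthogonal matrix. So the output does not depend on the basis of $x^\perp$. Choosing nearby bases, we may take $x=a_1/\|a_1\|$ at the cost of a perturbation of norm $O(1)$. We may also assume that the Gram matrix of the $F_i$ is diagonal.

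Use orthonormal bases on the left and right whose first vectors are proportional to $b_1^*$ and $c_1^*$. The signal becomes $0\oplus\mathcal M$, with
$$\mathcal M^{-1}=\sum_i\gamma_i\otimes F_i,\qquad \|\mathcal M^{-1}\|\le\beta/\min_l\|d_l\|\to0.$$
Here $P_i=\gamma_i$ and $P_i'=0$, so $\Sigma=0$. The maps $\mathcal C_i(Q)=\gamma_iQ\gamma_i$ are commuting involutions, and
$$\mathcal T=\Big(\sum_i\mathcal C_i\Big)\Big(\sum_is_i\mathcal C_i\Big),\qquad \mathcal T(I)=hs\,I.$$
Thus Lemma 1.2 applies with $\mathcal K=\mathbb R^{2^h}$.

The ordered products $\gamma_S=\prod_{i\in S}\gamma_i$, $S\subseteq[h]$, span an algebra and are orthogonal for the trace inner product. The formula for $\Psi$ in the proof of Lemma 1.2 therefore gives $\Psi=\sum_S\gamma_S\otimes\psi_S$, where $\psi_\emptyset$ has first coordinate 1.

Let $\varphi(\sigma)=\big(1-(\sum_i\sigma_i)(\sum_is_i\sigma_i)\big)^{-1}$, with Fourier coefficients $\hat\varphi(S)$ on $\{\pm1\}^h$. Then (5) reads
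$$\sum_{S,S'}\langle\psi_S,\psi_{S'}\rangle\,\gamma_S^\top Q\gamma_{S'}=\sum_S\hat\varphi(S)\,\gamma_S^\top Q\gamma_S+o_P(1).$$
The maps $Q\mapsto\gamma_S^\top Q\gamma_{S'}$ are linearly independent. Hence $\langle\psi_S,\psi_{S'}\rangle=\hat\varphi(S)\mathbf 1(S=S')+o_P(1)$.

Since $\Psi^\top\Psi=(1-hs)^{-1}I+o_P(1)$, the partial trace of $\Pi$ is $2^h(1-hs)\sum_S\psi_S\psi_S^\top+o_P(1)$. As $\varphi\ge1/2$, we have $\hat\varphi(\emptyset)-\hat\varphi(S)\ge1/2$ for $S\ne\emptyset$. So $\hat c=\pm\psi_\emptyset/\|\psi_\emptyset\|+o_P(1)$, and its squared cosine is $1/\hat\varphi(\emptyset)+o_P(1)$. Finally, $\varphi\le(1-hs)^{-1}$. ∎

*Proof of Corollary 4.1.1.* Let $t$ be the cosine between $a_l$ and $a_1$. Then $1-t^2$ has law $\mathrm{Beta}(\frac{m-1}2,\frac12)$, so $\mathbf E(1-t^2)^{-1}=\frac{m-2}{m-3}$. With $d_l$ as in Section 4,
$$\sum_{l\ge2}\|d_l\|^{-2}\to\frac{m-2}{\theta(m-3)}\ \text{ in probability},\qquad \max_l\|d_l\|^{-2}=O_P(n^{-1/3}).$$
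Since $s\le\beta^2\sum_l\|d_l\|^{-2}$, the first claim follows from Theorem 4.1 with a grid of mesh $1/\max_i\|X_i\|$. Since $w_l+w_{-l}=\frac12\|d_l\|^{-2}$, the second follows from Theorem 3.2 applied to the transposed slices. ∎
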